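## WORST-CASE OPTIMALITY OF BANDED APPROXIMATIONS OF THE DUAL HESSIAN FOR A CLASS OF MULTIAGENT CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klintberg and Gros showed that the dual Hessian in multiagent model predictive control is numerically banded. We prove that, in the worst case, no other structure is more economical than a band by more than a constant factor. We consider arbitrarily many agents with a common controllable single-input model and one shared resource per stage. Let $N$ be the horizon, let $W$ bound the conditioning of the local Hessians, and let $K>1$ be the condition number required after preconditioning. Put $\theta=\log\frac{\sqrt K+1}{\sqrt K-1}$ and $M=\theta\sqrt W$. If $W$ and $M$ exceed a constant and $M\le N$, then describing a preconditioner takes $\Theta(NM(1+\theta))$ bits, and matrices of bandwidth $O(M)$ attain this bound. Applying a preconditioner by a linear straight-line program takes $\Omega(NM/\log(NW))$ operations, even with arbitrary real constants. For $K\geq 2$, both lower bounds hold already for double integrators with simple bounds on inputs and positions.

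**Key words.** dual decomposition, dual Hessian, preconditioning, metric entropy, lower bounds

**AMS subject classifications.** 49M27, 65F08, 41A46, 90C60

**1. Introduction.** When many dynamical systems share a resource, their control problems can be separated by pricing that resource. Newton's method finds the prices in few iterations, and inequality constraints can be handled by a barrier [9]. The drawback is the Hessian of the dual function, a dense matrix that must be collected from the agents and factorized.

Klintberg and Gros [7] used the decay theorem of Demko, Moss, and Smith [4] to show that this Hessian is close to a banded matrix. They proposed a quasi-Newton method based on the band. They left open the trade-off between the cost and the number of iterations, and suggested preconditioning as a further use of the structure. Decay estimates have since been extended to general graph-structured programs [12], and polynomial preconditioners have been developed for optimal control [15].

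The rate in [4] is sharp, but this only limits approximations that are banded. The Hessian of one agent is described by $O(N)$ numbers, however slowly it decays. Semiseparable [13] and hierarchical [5] formats exploit such structure, and every graph Laplacian has a spectral approximation with $O(N)$ entries, regardless of conditioning [2]. One could therefore hope to improve greatly on the band by changing the format. The closest lower bound that we know for arbitrary formats is due to Andoni et al. [1, Theorem 5.1]: sketching a general positive semidefinite matrix takes $\Omega(N^2)$ bits. It does not cover dual Hessians, and it gives no trade-off between conditioning, accuracy, and size.

In this paper, we determine that trade-off up to constant factors, for arbitrarily many agents with a common controllable single-input model. The result covers both crude preconditioners and very accurate approximations, provided that the local conditioning and the corresponding bandwidth exceed a constant and the bandwidth does not exceed the horizon. In this range, banded matrices have optimal worst-case description length. Up to a logarithm, they also have optimal cost of application among linear straight-line programs. As in [1], the lower bounds count matrices that are far apart. The main work is to realize enough such matrices as dual Hessians of prescribed conditioning.

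Section 2 defines the problem class. Section 3 proves the upper and lower bounds and combines them in Theorem 3.7. Section 4 treats double integrators with simple bounds, and section 5 concludes.

**1.1. Notations and terminology.** For positive definite $X$ and $Y$, let $\kappa(X,Y)$ be the ratio of the largest to the smallest eigenvalue of $X^{-1}Y$, and let $\kappa(Y)=\kappa(I,Y)$. The function $\log\kappa(X,Y)$ is symmetric and satisfies the triangle inequality. It is unchanged by positive scaling of either argument and by a common congruence. A positive definite $\mathcal M$ is a *$K$-approximation* of $S$ if $\kappa(\mathcal M,S)\le K$. For $K>1$, we put

$$\theta=\theta(K)=\log\frac{\sqrt K+1}{\sqrt K-1},\qquad g=\frac{K-1}{K+1}=\frac1{\cosh\theta}.$$

The symbols $c$ and $C$ denote positive constants that depend only on the agent model, and $\asymp$ denotes equality up to such constants. Note that $\theta\asymp K^{-1/2}$ for $K\ge2$, and $\theta\asymp\log(2/(K-1))$ for $K\le2$. The Euclidean norm is $|\cdot|$, and $\|x\|_S^2=x^TSx$.

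**2. Problem formulation.** For $N\geq 2$, we consider

$$\begin{aligned}\min_z\quad&\sum_{k=1}^P\sum_{t=0}^{N-1}f_{k,t}(z_{k,t})\\ \text{s.t.}\quad&\sum_{k=1}^Pu_{k,t}=u^{\rm tot}_t,\\ &x_{k,t+1}=Ax_{k,t}+Bu_{k,t},\quad x_{k,0}=0,\\ &G_{k,t}z_{k,t}\le h_{k,t},\end{aligned}\tag{2.1}$$

where $z_{k,t}=(x_{k,t},u_{k,t})\in\mathbb R^m\times\mathbb R$ and $m\ge1$.

*Assumption 2.1.* The pair $(A,B)$ is fixed and controllable, and the functions $f_{k,t}$ are strictly convex quadratics.

As in [7], the resource constraint is dualized and the inequalities are replaced by a log-barrier with parameter $\tau$. Let $S=\nabla^2d(\lambda,\tau)$ be the resulting dual Hessian, with the sign chosen so that it is positive definite. Let $\Phi_k$ be the block diagonal Hessian of the cost plus the barrier of agent $k$, evaluated at its local solution.

In controller canonical form, the trajectories of an agent are parametrized by a free sequence $\xi=(\xi_1,\dots,\xi_N)$, with $\xi_t=0$ for $t\le0$. The stage variable $z_t$ is a fixed invertible linear image of $(\xi_{t+1-m},\dots,\xi_{t+1})$. Thus $z=Z\xi$ and $u=U\xi$, where $cI\preceq Z^TZ\preceq CI$ and $U$ is unit lower triangular with bandwidth $m$. Differentiating the local optimality conditions gives

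$$S=UQU^T,\qquad Q=\sum_{k=1}^PR_k^{-1},\qquad R_k=Z^T\Phi_kZ.\tag{2.2}$$

This is the null-space form of [7, Proposition 4.1], and each $R_k$ has bandwidth $m$. Equivalently,

$$\lambda^TS\lambda=\sum_{k=1}^P\ \max_{z\ne0}\frac{(\lambda^Tu)^2}{z^T\Phi_kz}\qquad\text{for all }\lambda\in\mathbb R^N,\tag{2.3}$$

where $z$ ranges over trajectories. Since $U$ is invertible, every linear functional on trajectories has the form $\lambda^Tu$, and we identify it with $\lambda$.

DEFINITION 2.2. *Let $\mathcal S(N,W)$ be the set of dual Hessians of (2.1), for any number of agents, such that the spectra of all $\Phi_k$ lie in a common interval $[\alpha,\alpha W]$ with $\alpha>0$. Let $\beta(N,W,K)$ be the binary logarithm of the least size of a set that contains a $K$-approximation of every $S\in\mathcal S(N,W)$.*

Thus $\beta$ is the number of bits needed to describe a $K$-approximation in the best possible format. The matrices $\bar\Lambda_k$ that govern the decay in [7] have condition number $O(W)$ here, since dead-beat feedback gives the matrix of the dynamic constraints a bounded right inverse.

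All our examples are built as follows. Fix $\tau\in(0,1]$ and a block diagonal $H\succ0$, and let $u^{\rm tot}=0$. For each agent, choose a set of linear functionals $\phi$, each depending on one stage. We call them *stiff*. Give the agent the constraints $\phi(z)\le\tau$ and the cost $\frac12z^THz-\sum_\phi\phi(z)$.

At $z=0$ every slack equals $\tau$, so the barrier gradient cancels the linear cost. Hence $z=0$, $\lambda=0$ is the point of the central path with parameter $\tau$. At this point,

$$z^T\Phi_kz=z^THz+\tau^{-1}\sum_\phi\phi(z)^2.\tag{2.4}$$

The same dual Hessian arises without inequalities if $\Phi_k$ is used as the cost Hessian.

**3. Description length of the dual Hessian.** We first bound $\beta$ from above using banded matrices. We then give two lower bounds, one for coarse and one for accurate approximations.

**3.1. Banded approximations.** The starting point is the classical Chebyshev approximation of the inverse; see [4, 6].

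LEMMA 3.1. *Let the symmetric matrices $R_k$ have bandwidth $m$ and spectra in $[\alpha,\alpha V]$, where $\alpha>0$ and $V>1$. Let $Q=\sum_kR_k^{-1}$. For every $K>1$, there is a matrix $\tilde Q$ of bandwidth at most $\frac m2\theta\sqrt V$ with $(1-g)Q\preceq\tilde Q\preceq(1+g)Q$. In particular, $\kappa(\tilde Q,Q)\le K$.*

*Proof.* Let $j=\lceil\theta(K)/\theta(V)\rceil$. Write the Chebyshev polynomial of degree $j$ for $[\alpha,\alpha V]$, normalized to equal one at zero, as $1-xp(x)$. On the interval, its modulus is at most $1/\cosh(j\theta(V))\le g$. Take $\tilde Q=\sum_kp(R_k)$. The bandwidth bound follows from $\deg p=j-1$ and $\theta(V)\ge2/\sqrt V$. $\square$

Rounding each entry of the band separately would lose a logarithm. We avoid this by successive refinement, a standard device in entropy estimates [8].

PROPOSITION 3.2. *For all $W\geq1$ and $K>1$,*

$$\beta(N,W,K)\le CN\sqrt W\,\theta(1+\theta).$$

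*The bound is attained by a set of matrices of bandwidth at most $C(1+\theta\sqrt W)$.*

*Proof.* By (2.2), it suffices to approximate $Q$, since congruence by $U$ adds at most $m$ to the bandwidth. After scaling, the spectra of the $R_k$ lie in $[1,V]$ with $V=CW>1$. Define

$$Q(\delta)=\sum_k(R_k+\delta I)^{-1},\qquad\delta_j=2^j\,\frac{K-1}{15},\qquad\eta_j=\min\{\delta_j,1\}.$$

Let $J$ be the first index $j\geq 0$ with $\delta_j\ge V$. Comparing the sums term by term gives

$$\kappa(Q,Q(\delta_0))\le1+\delta_0,\qquad\log\kappa(Q(\delta_j),Q(\delta_{j+1}))\le\eta_j,\qquad\kappa(I,Q(\delta_J))\le2.$$

For $j<J$, Lemma 3.1 gives a matrix $Q_j$ with $\log\kappa(Q_j,Q(\delta_j))\le\eta_j$ and bandwidth at most

$$M_j=m\,\theta(e^{\eta_j})\sqrt{V/(1+\delta_j)}.$$

The numbers $M_j$ are nonincreasing in $j$ and bounded below by a constant.

Starting from $\hat Q_J=I$, we encode matrices $\hat Q_{J-1},\dots,\hat Q_0$ such that $\hat Q_j$ has bandwidth at most $M_j$ and $\log\kappa(\hat Q_j,Q(\delta_j))\le2\eta_j$. Suppose that $\hat Q=\hat Q_{j+1}$ is known. Then $\log\kappa(\hat Q,Q_j)\le6\eta_j$, so a multiple of $Q_j$ lies in

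$$\mathcal E=\{X:\ X\text{ has bandwidth at most }M_j,\ \ \hat Q\preceq X\preceq e^{6\eta_j}\hat Q\}.$$

In the norm $\|\hat Q^{-1/2}X\hat Q^{-1/2}\|_2$, this set lies in a ball of radius $e^6\eta_j$, in a space of dimension at most $N(M_j+1)$. By comparison of volumes, a maximal $\eta_j/2$-separated subset of $\mathcal E$ has at most $(1+4e^6)^{N(M_j+1)}$ points.

If two members of $\mathcal E$ are within $\eta_j/2$, each is at most $1+\eta_j/2$ times the other. Hence some point $\hat Q_j$ of the subset satisfies $\log\kappa(\hat Q_j,Q_j)\le\eta_j$. It is specified by $CNM_j$ bits.

At the end, $\kappa(\hat Q_0,Q)\le(1+\delta_0)e^{2\eta_0}\le1+15\delta_0=K$. In $\sum_jM_j$, the terms with $\delta_j\ge1$ total at most $C\sqrt{V/K}$. If $\delta_0<1$, there are $O(\log(2/\delta_0))$ further terms, each $O(\sqrt V\log(2/\delta_0))$. Thus $\sum_jM_j\le C\sqrt W\theta(1+\theta)$. Finally, every $M_j$ is at most $C\theta\sqrt W$. $\square$

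**3.2. A lower bound for coarse approximations.** Call a set of Hessians a *$K$-cluster* if $\kappa(S,S')\le K^2$ for any two of its members. Hessians with a common $K$-approximation form a $K$-cluster. We say that a finite family *carries $b$ bits at level $K$* if every $K$-cluster contains at most a fraction $2^{-b}$ of it. If such a family lies in $\mathcal S(N,W)$, then $\beta(N,W,K)\ge b$.

Let $12P\le N-1$ and $n=\lfloor(N-1)/(12P)\rfloor$. We divide the horizon into windows $w=0,\dots,n-1$, and let each agent store $P$ signs in each window. The signs form an array $X=(X_{w,i,k})$ with $1\le i,k\le P$. We write $X_{w,i}\in\{\pm1\}^P$ for its rows.

LEMMA 3.3. *For each sign array $X$, let $S_X$ be the dual Hessian of $P$ agents of the form (2.4). Let $\rho_{w,i}$ and $p_{w,j}$ be functionals that do not depend on $X$, and put*

$$\lambda_{w,i}(y)=\rho_{w,i}-\sum_{j=1}^Py_jp_{w,j},\qquad y\in\mathbb R^P.$$

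*Suppose that the following hold for all $X,w,i,k$.*

1. *On trajectories, $\lambda_{w,i}(X_{w,i})$ is a combination of stiff functionals of agent $k$, with squared coefficients summing to at most $C_2P$.*
2. *There is a trajectory $\bar z$ with $\bar z^T\Phi_k\bar z\le C_2P$, $\rho_{w,i}(\bar z)=X_{w,i,k}$, $p_{w,k}(\bar z)=1$, and $p_{w,j}(\bar z)=0$ for $j\ne k$.*

*If $C_2^2K\tau P^2\le1$, then the family $(S_X)$ carries $NP/384$ bits at level $K$.*

*Proof.* By (2.3), (2.4), and the Cauchy–Schwarz inequality, the first condition gives

$$\|\lambda_{w,i}(X_{w,i})\|_{S_X}^2\le C_2P^2\tau.$$

Inserting the trajectories of the second condition in (2.3) gives, for every $y$,

$$\|\lambda_{w,i}(y)\|_{S_X}^2\ge\frac{|X_{w,i}-y|^2}{C_2P}.$$

Suppose that $\kappa(S_X,S_{X'})\le K^2$. Then $S_X\preceq KS_{X'}$ or $S_{X'}\preceq KS_X$, and by symmetry we may assume the former. Taking $y=X'_{w,i}$ yields

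$$|X_{w,i}-X'_{w,i}|^2\le C_2^2K\tau P^3\le P.$$

Hence $X$ and $X'$ differ in at most a quarter of their $nP^2$ entries. By Hoeffding's inequality, a cluster contains at most a fraction $e^{-nP^2/8}$ of all arrays. It remains to note that $nP^2\ge NP/48$. $\square$

In the rest of section 3, we choose $H$ so that $Z^THZ=I$. To do so, divide each term $\xi_t^2$ equally among the at most $m+1$ stages in which $\xi_t$ occurs, and give weight one to the coordinates with $t\le0$. Then $cI\preceq H\preceq CI$.

A *chain* is an interval in $\{1,\dots,N\}$ together with signs $\sigma_t$ on it. An agent equipped with disjoint chains has the following stiff functionals:

- $\sigma_t\xi_t-\sigma_{t-1}\xi_{t-1}$, whenever $t-1$ and $t$ lie in the same chain;
- $\xi_t$, whenever $t$ lies in no chain.

Both are functions of stage $t-1$, so each stage has at most one stiff functional. Consequently, there is a constant $C_1\ge1$ such that the dual Hessian lies in $\mathcal S(N,W)$ whenever $C_1/W\le\tau\le1$.

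PROPOSITION 3.4. *If $W\ge C_1$ and $P$ is an integer with $1\le P\le c\min\{N,\sqrt{W/K}\}$, then a family in $\mathcal S(N,W)$ with $P$ agents carries $NP/384$ bits at level $K$.*

*Proof.* Take $\tau=C_1/W$, and put $o=12Pw$ in window $w$. Give agent $k$ the chain $[o+k,o+2P]$, with sign $+1$ up to $o+P$ and sign $X_{w,i,k}$ at $o+P+i$. Define

$$p_{w,j}=\xi_{o+j}-\xi_{o+j-1},\qquad\rho_{w,i}=\xi_{o+P+i}.$$

For $j\ne k$, the functional $p_{w,j}$ is a signed sum of at most two stiff functionals of agent $k$. The same holds for $p_{w,k}-\xi_{o+k}$. The difference $\rho_{w,i}-X_{w,i,k}\xi_{o+k}$ telescopes along the chain. Altogether $O(P)$ stiff functionals occur, each a bounded number of times, which gives the first condition of Lemma 3.3.

For the second condition, let $\bar\xi$ equal the signs on this chain and zero elsewhere. All stiff functionals vanish on it, so $\bar z^T\Phi_k\bar z\le2P$. $\square$

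**3.3. A lower bound for accurate approximations.** For $K$ close to one, we also store information in the exponentially small entries far from the diagonal.

PROPOSITION 3.5. *There is an absolute constant $\epsilon_0>0$ with the following property. If $1<K\le1+\epsilon_0$, $W\ge C_1$, and $\theta\sqrt W\le N$, then a family in $\mathcal S(N,W)$ carries $cN\sqrt W\theta^2$ bits at level $K$.*

*Proof.* Let $\epsilon=K-1$, and let $\ell$ be the largest power of two with $C_1\ell^2\le W$. Put

$$\tau=\ell^{-2},\qquad D=\lfloor\tfrac14\log(1/\epsilon)\rfloor,\qquad q=\lfloor\epsilon^{-1/2}\rfloor,\qquad n=\lfloor N/\ell\rfloor.$$

Since $\theta\ge\log(4/\epsilon)$, we have $n\ge4D$. Divide the first $n\ell$ indices into $n$ blocks of length $\ell$.

*The family.* Call $(a,b)$ a *pair* if $a$ is odd, $b$ is even, and $1\le a<b\le\min\{n,a+D\}$. Its length is $b-a+1$. There are at least $nD/8$ pairs.

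Put two pairs in the same *team* if they have the same length and their first indices are congruent modulo that length. There are at most $(D+1)^2$ teams. Within a team, the block ranges $[a,b]$ are disjoint.

For each pair, choose a matrix $Y_{ab}\in\{0,\dots,q\}^{\ell\times\ell}$. For $1\le i\le q$, let $X^i_{ab}$ have entry $+1$ where $Y_{ab}$ is at least $i$, and $-1$ elsewhere. Thus $\sum_iX^i_{ab}=2Y_{ab}-q\mathbf 1\mathbf 1^T$. Fix a Hadamard matrix $\Omega$ of order $\ell$, so that $\Omega\Omega^T=\ell I$.

Each team has $q\ell$ agents, indexed by $(i,k)$ with $i\le q$ and $k\le\ell$. For every pair $(a,b)$ of its team, agent $(i,k)$ has a chain over blocks $a,\dots,b$. Its signs are column $k$ of $\Omega$ on each of the blocks $a,\dots,b-1$, and column $k$ of $X^i_{ab}$ on block $b$. Let $Q_Y$ be the resulting matrix $Q$ in (2.2).

*The entries.* The matrix $R$ of each agent is a direct sum of scalars $1+\ell^2$ and matrices $\Sigma(I+\ell^2\Delta_L)\Sigma$. Here $\Sigma$ is the diagonal sign matrix of a chain, $L=(b-a+1)\ell$, and $\Delta_L$ is the Laplacian of a path on $L$ vertices. Define $\nu$ by $2\sinh(\nu/2)=1/\ell$. Solving the three-term recurrence shows that $\Gamma=(I+\ell^2\Delta_L)^{-1}$ has entries

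$$\Gamma_{rs}=\frac{\cosh((r-\frac12)\nu)\,\cosh((L-s+\frac12)\nu)}{\ell^2\sinh\nu\,\sinh(L\nu)},\qquad r\le s.\tag{3.1}$$

We have $0.9\le\ell\nu\le1$ and $1\le\ell\sinh\nu\le2$. It follows that $\Gamma_{rr}\le\coth(L\nu)/\ell\le2/\ell$. It also follows that the upper right $\ell\times\ell$ block of $\Gamma$ is $\gamma\,v\tilde v^T$, where $\gamma\ge e^{-D-1}/\ell$ and all entries of $v$ and $\tilde v$ are at least one.

The diagonal of $Q_Y$ does not depend on $Y$, and its entries are at most $\zeta=2q(D+1)^2$. On an odd block, all chains use the columns of $\Omega$. Summing over $k$ therefore multiplies the corresponding diagonal block of $\Gamma$ entrywise by $\Omega\Omega^T=\ell I$. Hence the odd diagonal blocks of $Q_Y$ are diagonal matrices. For every pair, we obtain

$$\|(Q_Y)_{aa}\|_2\le\zeta,\qquad\operatorname{tr}(Q_Y)_{bb}\le\ell\zeta.\tag{3.2}$$

*Separation.* Suppose that $\kappa(Q_Y,Q_{Y'})\le K^2$. Since the diagonals agree, the generalized Rayleigh quotient takes the value one, so all generalized eigenvalues lie in $[K^{-2},K^2]$. Thus $Q_{Y'}-Q_Y=Q_Y^{1/2}EQ_Y^{1/2}$ with $\|E\|_2\le3\epsilon$. By (3.2),

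$$\|(Q_{Y'}-Q_Y)_{ab}\|_F\le\|(Q_Y)_{aa}\|_2^{1/2}\,\|E\|_2\,\big(\operatorname{tr}(Q_Y)_{bb}\big)^{1/2}\le3\epsilon\zeta\sqrt\ell.\tag{3.3}$$

Suppose also that $Y$ and $Y'$ agree on all pairs longer than $(a,b)$. Only chains that cover both blocks contribute to block $(a,b)$, and these belong to $(a,b)$ itself or to a longer pair. Hence

$$(Q_{Y'}-Q_Y)_{ab}=2\gamma\operatorname{diag}(v)\,\Omega\,(Y'_{ab}-Y_{ab})^T\operatorname{diag}(\tilde v).$$

This matrix has Frobenius norm at least $2\gamma\sqrt\ell\,\|Y'_{ab}-Y_{ab}\|_F$. Comparing with (3.3) gives

$$\|Y'_{ab}-Y_{ab}\|_F\le3\epsilon q(D+1)^2e^{D+1}\ell\le\ell/2.\tag{3.4}$$

The last inequality holds for small $\epsilon_0$, because $\epsilon qe^D\le\epsilon^{1/4}$.

*Counting.* The number of integer $\ell\times\ell$ matrices of Frobenius norm at most $\ell/2$ is at most

$$e^{\ell^2/4}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^{\ell^2}\le3^{\ell^2}.$$

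Order the pairs by decreasing length. Within a cluster, once the earlier matrices are fixed, (3.4) leaves at most $3^{\ell^2}$ of the $(q+1)^{\ell^2}$ choices for the next one. The family therefore carries

$$\frac{nD\ell^2}8\log_2\frac{q+1}3\ \ge\ cN\sqrt W\theta^2$$

bits. $\square$

**3.4. Optimality of the band.** A bound on bits does not by itself exclude formats with few real parameters of very high precision. We next treat these.

A *program with $s$ steps* starts from $N$ inputs. Each step forms a linear combination, with arbitrary real constants, of two inputs or earlier results. The last $N$ steps give the output. We say that $\mathcal M$ has *cost at most $s$* if such a program multiplies by $\mathcal M$ or by $\mathcal M^{-1}$. This covers sparse matrices, sparse factorizations, rank-structured formats, and fixed linear multilevel cycles. The work of finding the program is not counted.

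We use Warren's counting method [14], in the following form [11]. If $n\ge v$, then $n$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edn/v)^v$ sign vectors in $\{-1,0,1\}^n$.

LEMMA 3.6. *Let $1<K\le W$ and $N\le s\le N^2$. Suppose that every member of $\mathcal F\subset\mathcal S(N,W)$ has a $K$-approximation of cost at most $s$. Then a set of at most $2^{Cs(\theta+\log(NW))}$ matrices contains a $(2K-1)$-approximation of every member of $\mathcal F$.*

*Proof.* There are at most $2(2s)^{2s}$ ways to choose the wiring of the program and whether it applies $\mathcal M$ or $\mathcal M^{-1}$. Fix one choice. The computed matrix has entries that are polynomials of degree at most $s$ in the $2s$ constants. Taking the adjugate in the second case, we find that a positive multiple $\hat Q$ of $U^{-1}\mathcal MU^{-T}$ has polynomial entries of degree at most $Ns$.

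Let $V=CW$ bound $\kappa(Q)$ in (2.2). If $\mathcal M$ is a $K$-approximation of a member of $\mathcal F$, then $\hat Q/\operatorname{tr}\hat Q\succeq I/(NKV)$, and its entries lie in $[-1,1]$. Put $h=(K-1)/(3N^2K^2V)$ and consider the polynomials

$$\hat Q_{ij}-rh\operatorname{tr}\hat Q,\qquad 1\le i,j\le N,\quad r\in\mathbb Z,\quad|r|\le1+1/h.$$

If two such approximations give the same signs, their normalized matrices differ by at most $Nh$ in spectral norm. Their relative condition number is then at most

$$(1+N^2KVh)^2\le(2K-1)/K.$$

It therefore suffices to keep one approximation for each wiring and sign vector. The count follows from Warren's bound and $\log(1/h)\le\theta+C\log(NW)$. $\square$

We can now state the main result.

THEOREM 3.7. *Under Assumption 2.1, there are constants $c,C,C_0>0$, depending only on $(A,B)$, such that the following holds. Let $K>1$ and $M=\theta\sqrt W$. Suppose that $W\ge C_0$ and $C_0\le M\le N$. Then*

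$$cNM(1+\theta)\le\beta(N,W,K)\le CNM(1+\theta),\tag{3.5}$$

*and the upper bound is attained by matrices of bandwidth at most $CM$. Moreover, the least $s$ such that every $S\in\mathcal S(N,W)$ has a $K$-approximation of cost at most $s$ satisfies*

$$cNM\,\frac{1+\theta}{\theta+\log(NW)}\le s\le CNM.\tag{3.6}$$

*Proof.* The upper bound in (3.5) is Proposition 3.2. A positive definite matrix of bandwidth $CM$ can be applied in $O(NM)$ steps, and so can its inverse, by its Cholesky factors. This gives the upper bound in (3.6).

For $K\le1+\epsilon_0$, the lower bound in (3.5) is Proposition 3.5. Otherwise $\theta\asymp K^{-1/2}$, and for $C_0$ large, Proposition 3.4 applies with $P\asymp M$. In both cases a finite family carries $cNM(1+\theta)$ bits.

The lower bound in (3.6) is immediate if $s>N^2$. Otherwise, note that $\theta(2K-1)\asymp\theta(K)$ and $\theta(2K-1)\le\theta(K)$. After enlarging $C_0$, we may therefore use (3.5) at level $2K-1$, and the hypotheses force $K\le W$. Lemma 3.6 completes the proof. $\square$

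The lower bound on bits also applies when the search direction is not computed from a matrix.

COROLLARY 3.8. *Under the hypotheses of Theorem 3.7, suppose that each $S\in\mathcal S(N,W)$ is encoded in $b$ bits. Suppose that an arbitrary deterministic rule computes, from these bits and any gradient $y$, a step $\Delta\lambda$ with*

$$\|\Delta\lambda+S^{-1}y\|_S\le g\,\|S^{-1}y\|_S.$$

*Then $b\ge cNM(1+\theta)$.*

*Proof.* Let $S$ and $S'$ have the same code, and let $S'v=\mu Sv$ with $v\neq0$. For $y=-Sv$, the exact Newton steps are $v$ and $v/\mu$. Write the computed step as $\alpha v+v'$, where $v^TSv'=0$ and hence $v^TS'v'=0$. The two error bounds give $|\alpha-1|\le g$ and $|\alpha\mu-1|\le g$, so $1/K\le\mu\le K$. Thus the Hessians with a given code form a $K$-cluster. $\square$

Theorem 3.7 bears on the trade-off raised in [7]. Consider a quasi-Newton method $\lambda^+=\lambda-t\mathcal M^{-1}\nabla d$ whose worst-case value of $\kappa(\mathcal M,S)$ is $K$, in the range of the theorem. For any fixed step size, its linearized iteration has worst-case contraction factor at least $g\ge e^{-\theta}$. Reducing the error by a factor $\delta$ thus takes at least $\log(1/\delta)/\theta$ iterations in the worst case. By (3.6), the product of the worst-case cost and the worst-case number of iterations is at least

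$$c\,\frac{N\sqrt W\,\log(1/\delta)}{\log(NW)},$$

whatever the format and the value of $K$.

Our upper bound uses a banded matrix other than the plain truncation in [7]. However, truncation is the best banded approximation in the Frobenius norm. Applying Lemma 3.1 with relative error $g/(\sqrt N\kappa(S))$ therefore shows that truncation is a $K$-approximation at bandwidth $O(\sqrt W(\theta+\log(N\kappa(S))))$. This has the optimal order $M$ once $\theta\ge\log(N\kappa(S))$.

**4. Extension to problems with simple bounds.** The constraints used in section 3 may mix states and inputs. For $K\ge2$, this is not needed. Consider the double integrator

$$v_{t+1}=v_t+u_t,\qquad\xi_{t+1}=\xi_t+v_{t+1},\tag{4.1}$$

with position $\xi_t$ and velocity $v_t$, so that $u_t=\xi_{t+1}-2\xi_t+\xi_{t-1}$.

THEOREM 4.1. *There is an absolute constant $c>0$ with the following property. Let $0<\tau\le1$, $K\ge2$, and let $P$ be an integer with*

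$$1\le P\le c\min\{N,(K\tau)^{-1/2}\}.$$

*There is a family of problems with $P$ agents (4.1), identity cost Hessians, and only upper bounds on individual inputs and positions, whose dual Hessians at the central point with parameter $\tau$ carry $cNP$ bits at level $K$. For some member of the family, every $K$-approximation has cost at least $cNP/\log(N/\tau)$.*

*Proof.* We use Lemma 3.3 with $H=I$. Signs are stored by the two position patterns

$$\pi^+=(0,1,0,-1,-2,-1,0),\qquad\pi^-=(0,1,2,1,0,-1,0).$$

Each consists of two tents, and each begins and ends with slope one.

In window $w$, put $r_j=12Pw+6j$. For agent $k$, define a trajectory $\bar z^{w,k}$ whose position vanishes outside $[r_k,r_{2P}]$. On $[r_j,r_{j+1}]$, it follows $\pi^+$ if $k\le j<P$, and the pattern with sign $X_{w,i,k}$ if $j=P+i-1$. Its input is $1$ at $r_k$, $-1$ at $r_{2P}$, $-2$ at each positive apex, $2$ at each negative apex, and zero elsewhere.

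The stiff functionals of agent $k$ are the inputs and positions that vanish on $\bar z^{w,k}$ for every $w$. Define

$$p_{w,j}=u_{r_j},\qquad\rho_{w,i}=\tfrac12(u_{r+2}-u_{r+1})\quad\text{with }r=r_{P+i-1}.$$

The trajectory $\bar z^{w,k}$ satisfies the second condition of Lemma 3.3, since it has $O(P)$ bounded nonzero entries and all stiff functionals vanish on it.

For the first condition, consider an arbitrary trajectory. For a tent of $\bar z^{w,k}$ on $[r,r+2]$ or on $[r,r+4]$, respectively, the dynamics give

$$v_{r+1}+v_{r+2}=\xi_{r+2}-\xi_r,\qquad v_{r+1}+v_{r+4}=\tfrac12(\xi_{r+4}-\xi_r+u_{r+3}-u_{r+1}).\tag{4.2}$$

All variables on the right are stiff. At a point $r'$ where two tents meet, $v_{r'+1}-v_{r'}=u_{r'}$ is stiff. At the start, $v_{r_k+1}-u_{r_k}=\xi_{r_k}-\xi_{r_k-1}$ is a difference of stiff variables.

Up to stiff terms, each tent thus reverses the velocity, and each pattern preserves it. Hence, for $k\le j<2P$, the difference $v_{r_j+1}-u_{r_k}$ is a combination of $O(P)$ stiff variables. Its coefficients are bounded, because each variable occurs in a bounded number of these identities.

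Now let $r=r_{P+i-1}$. By (4.2), the input at the first apex after $r$ equals $-2v_{r+1}$, up to a bounded number of stiff terms. For $\pi^+$, the apex is $r+1$ and $u_{r+2}$ is stiff. For $\pi^-$, the apex is $r+2$ and $u_{r+1}$ is stiff. In both cases, $\rho_{w,i}=X_{w,i,k}v_{r+1}$ up to such terms. Since $p_{w,j}$ is stiff for $j\ne k$, the first condition follows.

For $c$ small, Lemma 3.3 applies at level $2K-1$, and hence also at level $K$. The family lies in $\mathcal S(N,1+1/\tau)$ and $K\le1/\tau$, so Lemma 3.6 gives the bound on the cost. $\square$

With the largest admissible $P$ and $W=1+1/\tau$, this matches Theorem 3.7 for $K\ge2$. Each agent in the family is specified by $2N$ bits. Thus describing a preconditioner is, up to a constant factor, as expensive as sending the data of all agents. The theorem also shows that the fast decay observed for all barrier parameters in the experiments of [7] does not translate into a worst-case bandwidth independent of $\tau$.

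The position bounds are essential. To see this, we combine three known ideas: the representation of barrier sensitivities as averages over active sets [10], the stability of the B-spline basis [3], and spectral sparsification [2].

PROPOSITION 4.2. *For agents (4.1) with identity cost Hessians and bounds on the inputs only, the dual Hessian has a $C$-approximation with at most $36N$ nonzero entries. The constant $C$ is absolute.*

*Proof.* The barrier adds nonnegative multiples of the terms $u_t^2$ to $|z|^2$. By the Sherman–Morrison formula, the inverse of a form containing such a term is a convex combination of two inverses: one with the term removed, and one restricted to $u_t=0$. Repeating this for each $t$ expresses each summand of (2.3) as a convex combination, with weights independent of $\lambda$, of the forms

$$\max\{(\lambda^Tu)^2:\ |z|\le 1,\ u_t=0\text{ for }t\notin J\}.$$

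For nonempty $J$, these trajectories vanish up to $\min J$ and are piecewise linear with nodes in $J\cup\{N\}$. They have a basis of hat functions $\psi_i$, each with at most three nonzero inputs.

A linear sequence with end values $a$ and $b$ on an interval of length $h\ge1$ has squared norm of order $h(a^2+b^2)$. Hence $|\sum_i\alpha_i\psi_i|^2\asymp\sum_i\alpha_i^2|\psi_i|^2$. Since $|z|\asymp|\xi|$, the Hessian is within constant factors of a sum $\tilde S=\sum_iy_iy_i^T$ in which each $y_i$ has at most three nonzero entries.

By [2, Theorem 3.1], there are nonnegative weights $s_i$, at most $4N$ of them nonzero, with $\tilde S\preceq\sum_is_iy_iy_i^T\preceq9\tilde S$. This sum is the required approximation. $\square$

**5. Conclusions and future research directions.** For arbitrarily many agents with a common controllable single-input model, we have found the order of the number of bits needed to approximate the dual Hessian, throughout the range of Theorem 3.7. Banded matrices attain it, and no linear straight-line program is cheaper to apply by more than a logarithmic factor. For $K\ge2$, the worst case already occurs for double integrators with simple bounds.

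These are worst-case results, and the examples depend on the barrier parameter. They concern the accuracy of a stored approximation. They do not bound the iteration count of conjugate gradients, which can benefit from clustered eigenvalues, or the communication of protocols that solve one Newton system over many rounds. We also leave open whether the logarithm in (3.6) can be removed, and whether simple bounds suffice for the lower bound as $K\to1$.
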